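# Incentive coordination of arbitrary local solvers for non-convex optimal control problems

Claude

*Autonomous unpublished manuscript*

A non-convex optimal control problem is decomposed along the time axis, and each subproblem is given to a solver which is only known to return some local minimum. The solver need not be continuous, global or capable of a warm start. For smooth, one-stage controllable problems with bounded states and bounded returned controls, it is shown that such solvers can always be coordinated by polynomial incentives on the end states of each stage. After a number of calls per stage that is independent of the horizon, one obtains a high-level problem whose interior local minima give approximate second-order solutions of the original problem. If the returned minima have a uniform radius, limits of the answers give exact local minima and cost-to-go functions. No fixed degree of incentive is sufficient for all problems, and the worst-case number of calls must grow exponentially with the state dimension.

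## 1. Introduction

A long-horizon optimal control problem can be cut into stages which are solved in parallel and coordinated through incentives. When the stages are non-convex, a practical solver returns one local minimum among many, and its choice may jump as the incentive changes. The cost seen by the coordinator can then have minima which are not even stationary points of the original problem.

Bromberg *et al.* (1989) identified this difficulty. They related the local minima of the two levels by means of quadratic incentives, assuming that the solver's answer depends continuously on the incentive. Later methods restrict the solver in other ways. Some require global solutions of the subproblems (Zhang and Sun 2022). Some require each answer to improve on the previous iterate (Sun and Sun 2023), or follow a branch of solutions by warm starts (Lou *et al.* 2025). Others are analysed near a regular solution (DeMiguel and Murray 2006, Na *et al.* 2022). These works leave open the underlying question: is the ability to minimize each part locally enough to minimize the whole locally?

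The present work shows that it is, provided that the incentives are not limited to quadratics. Roughly speaking, the answers of any local solver contain a subfamily which behaves like the answers of a global solver. The associated function takes the place of the optimal cost of the stage, although it need not equal any cost that the solver has attained. The coordinator can find it by observing end states alone.

Theorem 1 gives this result with finitely many calls. Theorems 2 and 3 give exact versions when the local minima have a uniform radius. Theorems 4 and 5 show that unbounded degree and exponential dependence on the state dimension cannot be avoided.

The tools are borrowed from other subjects. Lemma 1 uses Perron's method in the form of Ishii (1987), for closed sets of derivatives of the kind studied by Harvey and Lawson (2009). It was suggested by the cell problem of Lions *et al.* (1987). Lemma 2 uses the additive eigenvector argument of Fathi (1997); see also Gaubert and Gunawardena (2004). Their application to the answers of a solver is, to the author's knowledge, new.

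## 2. Problem formulation

Consider $M\ge2$ stages with dynamics $x_{j+1}=f_j(x_j,u_j)$, where $x_j\in\mathbb R^n$ and $x_0$ is given. As in Bromberg *et al.* (1989), the system is one-stage controllable. That is, the dynamics determine a part of $u_j$ as a smooth function of $x_j$, $x_{j+1}$ and the remaining part $v_j\in\mathbb R^{m_j}$.

The final state is included in $v_{M-1}$. The junction states $x=(x_1,\dots,x_{M-1})$ lie in a closed ball $X$, which after scaling is the unit ball. The end states of the stages are
$$z_0=x_1,\qquad z_j=(x_j,x_{j+1})\quad(0<j<M-1),\qquad z_{M-1}=x_{M-1}.$$
Thus $z_j$ ranges over a set $Z_j$ equal to $X$ or $X\times X$, of dimension $d_j=n$ or $2n$.

*Basic problem:* (P)
$$\min_{x,v}J(x,v),\qquad J(x,v)=\sum_{j=0}^{M-1}g_j(z_j,v_j)+b(x)\tag{2.1}$$

Every pair $(x,v)$ defines a feasible trajectory. The term $b$ is known to the coordinator. It is either zero or a barrier, that is, a $C^2$ function on the interior of $X^{M-1}$ tending to $+\infty$ at the boundary.

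*Subproblem:* (P − j)
$$\min_{z\in Z_j,\ v\in\mathbb R^{m_j}}\ g_j(z,v)+I(z)\tag{2.2}$$

Here the incentive $I$ is a polynomial chosen by the coordinator.

*Definition 1: Local solver*

A local solver returns, for each $I$, a local minimizer $(z,v)$ of (P − j), called its answer. The choice is arbitrary, and may be random or depend on earlier calls. The coordinator sees only $z$. A pair $(x,v)$ is *assembled from the answers* if each $v_j$ is the control part of some answer of solver $j$.

*Assumption 1*

Each $g_j$ is $C^3$, and the controls returned by solver $j$ lie in a compact set $V_j$. A number $L\ge1$ is known which bounds the operator norms of the first three derivatives of $g_j$ on $Z_j\times V_j$ for all $j$.

This assumption is in force throughout. In matrix expressions a scalar stands for that multiple of the identity, and $\oplus$ denotes a block diagonal sum. The letter $C$ denotes an absolute constant.

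*Definition 2: Approximate solutions*

A pair $(x,v)$ with $x$ interior is *$\varepsilon$-stationary* if $|\partial J/\partial x_j|\le\varepsilon$ and $|\partial J/\partial v_j|\le\varepsilon$ for all $j$. It is an *$\varepsilon$-solution* if also $\nabla^2J\succeq-\varepsilon$.

*High-level problem:* (P − H)
$$\min_xJ^H(x),\qquad J^H(x)=\sum_{j=0}^{M-1}w_j(z_j)+b(x)\tag{2.3}$$

The functions $w_j$ are to be constructed from the answers.

*Remark 1*

One cannot take for $w_j$ the cost returned when the end states are fixed. Let $M=2$ and $g_0=x^2$, and let the second stage have two branches of local minima, with costs $x$ and $-x$. If its solver always returns the costlier branch, the coordinator sees $x^2+|x|$. This is least at $0$, where neither $x^2+x$ nor $x^2-x$ is stationary.

## 3. Coordination in finitely many calls

The aim of this section is to construct (P − H) for arbitrary local solvers. The coordinator keeps issuing incentives to which no answer resembling an earlier one is possible. Lemma 1 shows that, when no such incentive remains, the earlier answers contain the derivatives of a single function. Theorem 1 uses that function as $-w_j$.

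The *jet* of a function $\phi$ at $z$ is $(z,\nabla\phi(z),\nabla^2\phi(z))$. Let $Z\subset\mathbb R^d$ be one of the $Z_j$. Call $\phi$ *steep* at $z\in\partial Z$ if $\nabla\phi(z)\cdot z>L|z|$.

Two standard facts are used (Crandall *et al.* 1992, Theorem A.2 and Lemma A.3). By Alexandrov's theorem, a semiconcave function has a second-order Taylor expansion almost everywhere. Jensen's lemma concerns a semiconcave $f$ with a strict local minimizer $x^*$. It states that, for each $\delta>0$, the points within $\delta$ of $x^*$ which locally minimize $f(x)+q\cdot x$ for some $|q|\le\delta$ form a set of positive measure.

**Lemma 1**

Let $\mathcal K$ be a closed set of triples $(z,p,S)$, with $z\in Z$, $|p|\le L$ and $S\succeq-L$ symmetric. Suppose that $(z,p,S)\in\mathcal K$ and $S'\succeq S$ imply $(z,p,S')\in\mathcal K$. Then at least one of the following holds.

(a) There is a polynomial which is steep on all of $\partial Z$ and has no jet in $\mathcal K$.

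(b) There is a Lipschitz function $u$ on $Z$, with $u+L|z|^2/2$ convex, whose jet lies in $\mathcal K$ at every interior point where it has a second-order expansion.

*Proof*

Call a smooth function *good* at $z\in Z$ if its jet there is outside $\mathcal K$ and, when $z\in\partial Z$, it is steep at $z$. The set of such points is relatively open in $Z$. The cone $\kappa(z)=(L+1)|z|$ is good at every $z\ne0$.

Let $\mathcal F$ consist of the functions on $Z$ of the form
$$F=\min(\kappa,\phi_1,\dots,\phi_m),\qquad m\ge0,\tag{3.1}$$
where each $\phi_i\in C^\infty(\mathbb R^d)$ is good wherever $\phi_i=F$. This class is closed under finite minima.

*Case 1: $F(0)<0$ for some $F\in\mathcal F$.* Replace $\kappa$ by a smooth $\phi_0\ge0$ which differs from it only in a small ball where $F<0$. Then $F=\min_{i\ge0}\phi_i$, and each $\phi_i$ is good wherever it attains the minimum.

By compactness this property survives the addition of sufficiently small constants to the $\phi_i$. By Sard's theorem the constants can be chosen so that
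$$\phi_i(z)=\phi_l(z),\ i\ne l\quad\Longrightarrow\quad\nabla\phi_i(z)\ne\nabla\phi_l(z).\tag{3.2}$$
For $t>0$ put $F_t=-t\log\sum_ie^{-\phi_i/t}$. Let $\pi_i$ be the probability weights proportional to $e^{-\phi_i/t}$. Then
$$\nabla F_t=\sum_i\pi_i\nabla\phi_i,\qquad\nabla^2F_t=\sum_i\pi_i\nabla^2\phi_i-\frac1t\operatorname{Cov}_\pi(\nabla\phi_i).\tag{3.3}$$

It is claimed that $F_t$ is good on all of $Z$ for small $t$. Otherwise there are $t_k\to0$ and $z_k\to z$ such that $F_{t_k}$ is not good at $z_k$. Pass to a subsequence on which the weights converge and the same condition fails. The limiting weights are carried by indices which attain the minimum at $z$.

If steepness fails, then $z\in\partial Z$. A convex combination of gradients which are steep at $z$ then fails to be steep, which is impossible.

If the jets lie in $\mathcal K$, then $\nabla^2F_{t_k}(z_k)\succeq-L$, so the covariance in (3.3) tends to zero. By (3.2), the limiting weight is carried by a single index $i$. Deleting the covariance term increases the Hessian and so keeps the jet in $\mathcal K$. In the limit the jet of $\phi_i$ at $z$ lies in $\mathcal K$, which is again impossible.

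This proves the claim. A polynomial sufficiently close to $F_t$ in $C^2(Z)$ satisfies (a).

*Case 2: $F(0)=0$ for all $F\in\mathcal F$.* Put $u=\inf_{F\in\mathcal F}F$. This function is upper semicontinuous, with $-\infty\le u\le\kappa$ and $u(0)=0$. It has the following property.

(∗) If $y$ is interior, $u(y)$ is finite, $\phi$ is smooth near $y$, and $u-\phi$ has a local maximum at $y$, then the jet of $\phi$ at $y$ lies in $\mathcal K$.

Suppose not, and normalize so that $\phi(y)=u(y)$. Replace $\phi$ by its second-order Taylor polynomial plus $\delta|z-y|^2+\Lambda|z-y|^4$. For small $\delta>0$ and then large $\Lambda$, the new $\phi$ is good on an open ball $B$ about $y$ and exceeds $u$ on $Z\setminus\{y\}$. Hence $u<\phi-\eta$ on the compact set $Z\setminus B$ for some $\eta>0$.

A finite covering of that set gives $F\in\mathcal F$ with $F<\phi-\eta$ there. The function $\min(F,\phi-\eta)$ then belongs to $\mathcal F$ and is smaller than $u$ at $y$. This contradiction proves (∗).

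To see that $u$ is Lipschitz, let the closed ball of radius $2\rho$ about $y$ be interior, and let $\mu>u(y)$ be real. Take a smooth $\psi$ with
$$\psi'\ge L+1,\qquad\psi(t)=(L+1)t\ \text{ for }t\le\rho,\qquad\mu+\psi(2\rho)>\max_Z\kappa.$$
A positive maximum of $u-\mu-\psi(|z-y|)$ on this ball could be attained neither at the centre nor on the boundary. It would contradict (∗), since $|p|\le L$ on $\mathcal K$. Letting $\mu$ decrease to $u(y)$ gives
$$u(z)\le u(y)+(L+1)|z-y|\qquad(|z-y|\le\rho).$$
By subdividing segments, this extends to all interior $y$ and $z$. Since $u(0)=0$, the function $u$ is finite and Lipschitz in the interior. Redefine it on $\partial Z$ by continuity.

Suppose that $f=u+L|z|^2/2$ is not convex. Then there is an interior segment, with arc-length coordinate $t$, and an affine function $\ell(t)$ such that $f<\ell$ at both ends and $f>\ell$ somewhere between. Let $z_\perp$ be the displacement orthogonal to the segment. Choose a small $\eta>0$, then a thin cylinder about the segment, and then a large $\Lambda$. The function
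$$f-\ell(t)+\eta t^2-\Lambda|z_\perp|^2$$
is negative on the boundary of the cylinder and has a positive maximum inside. The corresponding test function for $u$ has second derivative $-L-2\eta$ along the segment, contrary to (∗).

Finally, suppose that $u$ has a second-order expansion at an interior point $z$. Property (∗) gives $(z,\nabla u,\nabla^2u+\delta)\in\mathcal K$ for all $\delta>0$. Since $\mathcal K$ is closed, (b) follows. □

**Theorem 1**

Let $0<\varepsilon\le1$. For stage $j$ there is a finite list of polynomial incentives, depending only on $d=d_j$, $L$ and $\varepsilon$, such that the following hold for arbitrary local solvers.

(i) The coordinator makes at most
$$(CL/\varepsilon)^{3d(d+3)/2}\tag{3.4}$$
calls from this list, independently of the other stages. It then has a Lipschitz semiconcave function $w_j$ on $Z_j$. At each interior $z$ where $w_j$ has a second-order expansion, it can name a call whose returned control $v_j(z)$ satisfies
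$$\big|\nabla g_j(z,v_j(z))-(\nabla w_j(z),0)\big|\le\frac\varepsilon3,\qquad\nabla^2g_j(z,v_j(z))\succeq\big(\nabla^2w_j(z)\oplus0\big)-\frac\varepsilon3.\tag{3.5}$$

(ii) Every neighbourhood of an interior local minimizer of (P − H) contains a point $x$ which, with the controls $v_j(z_j)$, is an $\varepsilon$-solution of (P).

If only the first inequality in (3.5) and $\varepsilon$-stationarity in (ii) are required, $(CL^3/\varepsilon^2)^d$ calls suffice.

*Proof*

Drop the index $j$. An answer to an incentive which is steep on $\partial Z$ is interior, since at a boundary point $g+I$ decreases towards the origin. If $(z,p,S)$ is the jet of $I$ at the answer, local minimality gives
$$\nabla g=(-p,0),\qquad\nabla^2g+(S\oplus0)\succeq0.\tag{3.6}$$
Thus $|p|\le L$ and $S\succeq-L$.

The map $\Phi(S)=(S+2L)^{-1}$ reverses the matrix order. The triple $(z,p,\Phi(S))$, which the coordinator can compute, lies in the compact set
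$$Z\times\{|p|\le L\}\times\{0\preceq Y\preceq1/L\}.$$
Put $\theta=\varepsilon/6$, $\alpha=\theta/L$ and $\beta=\theta^3/(16L^4)$. Divide this set into cells of diameter at most $\alpha$ in $z$, $\alpha$ in $p$ and $\beta$ in $Y$. By the usual volume estimate, the number of cells can be taken at most
$$(C/\alpha)^d\,(CL/\alpha)^d\,\big(C/(L\beta)\big)^{d(d+1)/2},$$
which is bounded by (3.4).

For a set $\Sigma$ of cells, let $\mathcal K(\Sigma)$ consist of the triples $(z,p,S)$ with $S\succeq-L$ such that $\Phi(S)\preceq Y$ for some $(z,p,Y)$ in the closure of a cell of $\Sigma$. This set satisfies the hypotheses of Lemma 1. Whenever (a) holds for it, fix a corresponding polynomial $I_\Sigma$. These polynomials form the list.

Start with $\Sigma$ empty. As long as (a) holds, issue $I_\Sigma$ and add the cell of the answer to $\Sigma$. That cell is new, since otherwise $I_\Sigma$ would have a jet in $\mathcal K(\Sigma)$. The process therefore stops within the stated number of calls. At that point (b) holds, and one puts $w=-u$.

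Let $w$ have a second-order expansion at an interior point $z$, and write $S=-\nabla^2w(z)$. By (b), $S\succeq-L$, and some call had an answer $(y,v)$ and an incentive jet $(y,p_0,S_0)$ with
$$|z-y|\le\alpha,\qquad|\nabla w(z)+p_0|\le\alpha,\qquad\Phi(S)\preceq\Phi(S_0)+\beta.\tag{3.7}$$
Take $v(z)=v$. By (3.6), the error in the gradient is at most $(L+1)\alpha\le\varepsilon/3$.

For the Hessian, let $H=\nabla^2g(y,v)$. By (3.6), $H_{vv}\succeq0$. Define
$$E=H_{zv}(H_{vv}+\theta)^{-1}H_{vz}-H_{zz},\qquad G=E+2L.$$
Then $L\preceq G\preceq4L^2/\theta$. By the Schur complement criterion, $H+(S'\oplus\theta)\succeq0$ if and only if $S'\succeq E$. Hence (3.6) gives $S_0\succeq E$, and (3.7) gives $\Phi(S)\preceq G^{-1}+\beta$. It follows that
$$S+2L\succeq(G^{-1}+\beta)^{-1}\succeq G-\beta G^2\succeq G-\theta.$$
Thus $S+\theta\succeq E$, that is, $H\succeq(\nabla^2w(z)\oplus0)-\theta$. Moving from $y$ to $z$ changes $H$ by at most $L\alpha=\theta$. This proves (i).

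For (ii), let $x^*$ be an interior local minimizer, and apply Jensen's lemma to $J^H+|x-x^*|^4$. For almost every $x$, all the $w_j$ have second-order expansions at $z_j$. There are therefore such points arbitrarily near $x^*$ with
$$|\nabla J^H(x)|\le\varepsilon/3,\qquad\nabla^2J^H(x)\succeq-\varepsilon/3.$$
Each variable occurs in at most two stages. Adding the estimates (3.5) over the stages shows that an $\varepsilon$-solution is obtained.

If the Hessian estimate is not required, the range of $Y$ need not be divided. This gives the last assertion. □

*Remark 2*

If $b$ is a barrier, (P − H) always has an interior minimizer. It also has one if $b=0$ and
$$x_j\cdot\partial J/\partial x_j>\varepsilon\quad\text{whenever }|x_j|=1\text{ and }v\in V_0\times\dots\times V_{M-1}.\tag{3.8}$$
Indeed, (3.5) and compactness then show that $J^H$ increases strictly in the radial direction of $x_j$ near $|x_j|=1$. In both cases an $\varepsilon$-solution can always be assembled from the answers.

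As $\varepsilon\to0$, every interior limit point of $\varepsilon$-solutions satisfies the second-order necessary conditions. It is a strict local minimizer of (P) if its Hessian is non-singular.

*Remark 3*

The stages are treated in parallel, and (3.4) does not involve $M$. If the whole list is issued at once, the procedure can be run afterwards on the stored answers. One parallel round is then enough, at the price of many more calls.

## 4. Exact local minima and cost-to-go

One would also like an exact statement. It holds when the radius of the returned minima is bounded below, and it still requires no continuity of the answers. Call a point an *$r$-local minimizer* of a function if it is a minimizer among the points of the domain within distance $r$ of it (compare Chen *et al.* 2019).

*Assumption 2: Uniform radius*

There is $r>0$ such that every answer to an incentive with $|\nabla I|\le5L$ on $Z_j$ is a $2r$-local minimizer of (P − j).

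This assumption is used only in the present section. Fix one answer of solver $j$ to each such incentive, and let $A_j$ be the closure of the set of these answers. The set $A_j$ is compact.

**Lemma 2**

Let $Z$ be compact and convex, and let $U$ be closed and convex, both in Euclidean spaces. Let $g$ be continuous on $Z\times U$. Let $A\subset Z\times U$ be compact, with $g(\cdot,v)$ $L$-Lipschitz whenever $(y,v)\in A$.

Suppose that, for every $(L+1)$-Lipschitz $w$ on $Z$, the set $A$ contains an $r$-local minimizer of $g-w$. Then there is one such $w$ for which, for **every** $z\in Z$, the set $A$ contains an $r$-local minimizer of $g-w$ with first component $z$.

*Proof*

Put $k=L+1$. For $a=(y,v)\in A$, define
$$c(w,a)=g(a)+\max\{w(z')-g(z',v'):(z',v')\in Z\times U,\ |(z',v')-a|\le r\}.$$
Then $c(w,a)\ge w(y)$, with equality exactly when $a$ is an $r$-local minimizer of $g-w$. Since the domain is convex, $c$ is continuous in $a$. Set
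$$(Tw)(z)=\min_{a=(y,v)\in A}\{c(w,a)+k|z-y|\}.\tag{4.1}$$

The function $Tw$ is $k$-Lipschitz, and $T$ is non-expansive in the uniform norm. Fix $z^0\in Z$. Apply Schauder's theorem to $w\mapsto Tw-(Tw)(z^0)$ on the compact convex set of $k$-Lipschitz functions vanishing at $z^0$. This gives $w$ and a constant $\lambda$ with $Tw=w+\lambda$.

Since $c(w,a)\ge w(y)$ and $w$ is $k$-Lipschitz, $Tw\ge w$. The hypothesis supplies $a=(y,v)$ with $c(w,a)=w(y)$, so that $(Tw)(y)\le w(y)$. Hence $\lambda=0$.

Now fix $z$, and let $a=(y,v)$ attain the minimum in (4.1). Then
$$w(z)=c(w,a)+k|z-y|\ge w(y)+k|z-y|\ge w(z).$$
So $a$ is an $r$-local minimizer of $g-w$, and $w$ increases at rate $k$ along the segment from $y$ to $z$. However, for $z'$ near $y$,
$$w(z')-w(y)\le g(z',v)-g(y,v)\le L|z'-y|.$$
Since $L<k$, this forces $y=z$. □

**Theorem 2**

Under Assumptions 1 and 2 there are Lipschitz functions $w_j$ and controls $v_j(z)$ such that, for every $z\in Z_j$, the point $(z,v_j(z))$ belongs to $A_j$ and is an $r$-local minimizer of $g_j-w_j$. With these $w_j$, every local minimizer $x$ of (P − H), together with the controls $v_j(z_j)$, is a local minimizer of (P).

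*Proof*

Let $w$ be $(L+1)$-Lipschitz. By extension, mollification and $C^1$ approximation, $-w$ is a uniform limit on $Z_j$ of polynomials with gradients at most $3L$. By Assumption 2, any limit point of the answers to these polynomials is an $r$-local minimizer of $g_j-w$. Lemma 2 therefore applies with $A=A_j$. The last assertion follows from
$$J(x,v)=J^H(x)+\sum_j\big(g_j(z_j,v_j)-w_j(z_j)\big),$$
since every term on the right is locally minimized. □

Without the requirement $(z,v_j(z))\in A_j$, the globally optimal cost of the stage would serve as $w_j$ whenever it is attained. The content of the theorem is that the solver's own answers suffice, even if none of them is a global minimum.

The same lemma gives a dynamic programming recursion, in which the two end states receive separate incentives. Let $A_j^s\subset A_j$ be the closure of the chosen answers to incentives of the form $I^-(x_j)+I^+(x_{j+1})$. For the first and last stages, $A_j^s=A_j$.

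**Theorem 3**

Let Assumptions 1 and 2 hold, and let $b=0$. There are Lipschitz functions $W_1,\dots,W_{M-1}$ on $X$ with the following property, where $W_0=W_M=0$. For every initial state $x_j\in X$ (the given state if $j=0$), the set $A_j^s$ contains an $r$-local minimizer of
$$g_j(z_j,v_j)+W_{j+1}(x_{j+1})-W_j(x_j)\tag{4.2}$$
which starts at $x_j$. Choosing such minimizers successively from $x_0$ gives an $r$-local minimizer of (P).

*Proof*

Proceed backwards, and suppose that $W_{j+1}$ is $(L+1)$-Lipschitz. For $j\ge1$, apply Lemma 2 to $g_j+W_{j+1}$ with $z=x_j$ and $A=A_j^s$, placing the other variables of the stage in $U$. Its hypothesis follows as in Theorem 2, by approximating $-w(x_j)$ and $W_{j+1}(x_{j+1})$ separately. The resulting gradients are at most $3\sqrt2L<5L$. This gives an $(L+1)$-Lipschitz $W_j$.

For $j=0$, approximating $W_1$ alone gives the required minimizer. Finally, the sum of (4.2) over $j$ is $J$. □

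## 5. Limits of incentive coordination

It remains to ask whether simpler incentives, or far fewer calls, could do the same work. Both questions are settled by one family of two-stage problems with $b=0$.

Given finitely many points $y_i$ with $|y_i|\le1/2$, choose a smooth curve $y(s)$ in that ball which equals $y_i$ for $|s-i|\le1/4$. Its first three derivatives can be bounded by absolute constants. With $v_0=(s,t)\in\mathbb R\times\mathbb R^n$ and a smooth function $\varphi$, put
$$g_0=1-\cos2\pi s+\tfrac12|x-y(s)|^2+\tfrac12|x-t|^2-\varphi(x),\qquad g_1=\varphi(x).\tag{5.1}$$
If $\xi$ is a local minimizer over $X$ of
$$\tfrac12|x-y_i|^2-\varphi(x)+I(x),\tag{5.2}$$
then $(x,s,t)=(\xi,i,\xi)$ is a valid answer for stage 0.

Call this answer *useless* if $|\xi-y_i|>3\varepsilon$. A useless control cannot be part of an $\varepsilon$-stationary pair. Indeed, stationarity would give $|x-\xi|\le\varepsilon$ and $|2x-y_i-\xi|\le\varepsilon$, and hence $|\xi-y_i|\le3\varepsilon$.

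Take $V_0$ to be the set of pairs $(i,t)$ with $t\in X$. Then (3.8) holds for $\varepsilon<1/2$, so Theorem 1 does solve these problems.

**Theorem 4**

For every $k\ge1$ there are a two-stage problem with $n=1$, local solvers satisfying Assumptions 1 and 2, and $\varepsilon>0$ such that no $\varepsilon$-stationary pair can be assembled from answers to incentives of degree at most $k$.

*Proof*

Choose $y_0<\dots<y_k$ and $\varepsilon<1/6$ so that the intervals $[y_i-3\varepsilon,y_i+3\varepsilon]$ are disjoint. Let $\varphi'=(-1)^i$ on the $i$th interval.

Given $I$ of degree at most $k$, let $\xi_i$ be a global minimizer of (5.2). If every $\xi_i$ lay in its interval, the numbers
$$I'(\xi_i)=(-1)^i-(\xi_i-y_i)$$
would alternate in sign. The non-zero polynomial $I'$ would then have $k$ zeros, which is impossible. So some $i$ gives a useless answer, and solver 0 returns it.

For higher degrees, solver 0 returns $(\xi_0,0,\xi_0)$. Solver 1 returns a global minimizer. All these answers are $1/4$-local minimizers. □

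In particular, quadratic incentives cannot coordinate all local solvers, however many of them are issued.

**Theorem 5**

There are absolute constants $c>0$ and $L_0$ such that the following holds for all $n\ge1$ and $0<\varepsilon<c$. Suppose that a coordinator, possibly randomized, makes fewer than $\frac18(c/\varepsilon)^{n/2}$ calls. Then there are a two-stage problem with $L=L_0$ satisfying (3.8), and deterministic memoryless local solvers, for which it assembles an $\varepsilon$-stationary pair with probability less than $1/2$.

*Proof*

Put $\rho=5\sqrt\varepsilon$ and $c=140^{-2}$. The ball of radius $1/4$ contains $N\ge(28\rho)^{-n}=(c/\varepsilon)^{n/2}$ points $a$ at mutual distances at least $7\rho$. The closed balls $B_a$ of radius $3\rho$ about them are disjoint and lie in the ball of radius $1/2$.

Fix a smooth $\chi$ equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. In (5.1) take
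$$\varphi=\sum_a\sigma_a\varphi_a,\qquad\varphi_a(x)=\rho^3\chi(|x-a|/\rho),$$
where the $\sigma_a$ are independent fair bits. The first three derivatives of $\varphi$ are bounded by absolute constants. For a fixed unit vector $e$, divide each segment $[a,a+2\rho e]$ into pieces of length at most $\varepsilon$. The division points, including the ends, are the $y_i$.

Given $I$, call a value $\sigma\in\{0,1\}$ *exceptional at $a$* if, for every $y_i$ on the segment of $a$, all minimizers over $B_a$ of
$$\tfrac12|x-y_i|^2-\sigma\varphi_a(x)+I(x)\tag{5.3}$$
lie within $3\varepsilon$ of $y_i$.

At most one value is exceptional. To see this, let $m_\sigma(y_i)$ be the minimum of (5.3). For exceptional $\sigma$, comparison of neighbouring minimizers gives
$$|m_\sigma(y_{i+1})-m_\sigma(y_i)|\le4\varepsilon|y_{i+1}-y_i|.$$
Hence $m_\sigma$ changes by at most $8\varepsilon\rho$ along the segment. If both values were exceptional, $m_0-m_1$ would equal $\rho^3$ at $a$ and $0$ at $a+2\rho e$. This would give $\rho^3\le16\varepsilon\rho$, contrary to $\rho^2=25\varepsilon$.

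Solver 0 works in two phases, breaking ties by fixed rules.

1. It inspects the bits in a fixed order until it finds a non-exceptional $\sigma_a$. It selects a $y_i$ for which (5.3) has a minimizer farther than $3\varepsilon$ from $y_i$, and sets $Q=\{a\}$.
2. It takes a global minimizer $\xi$ of (5.2), with the sum defining $\varphi$ restricted to $Q$, such that $|\xi-y_i|>3\varepsilon$. If $\xi$ lies in some $B_{a'}$ with $a'\notin Q$, it inspects $\sigma_{a'}$. If that bit is 1, it adds $a'$ to $Q$ and repeats this step. In all other cases it returns $(\xi,i,\xi)$.

The minimizer required in the second phase exists. Indeed, a global minimizer within $3\varepsilon$ of $y_i$ lies in $B_a$, and then the minimizer found in the first phase is global too. On termination the restricted sum agrees with $\varphi$ near $\xi$. The answer is therefore valid and useless.

If the first phase exhausts all the bits, the solver returns any answer obtained from (5.2). Solver 1 applies the second phase to $\varphi+I$, starting with $Q$ empty and omitting the distance condition.

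Each answer depends only on the incentive and the bits inspected. Conditionally on the past, a bit inspected for the first time is fair, so it ends its phase with probability at least $1/2$. In $q$ calls, the expected number of distinct bits inspected is therefore at most $4q$.

Solver 0 gives only useless answers unless all $N$ bits have been inspected. By Markov's inequality, the probability of success is at most $4q/N<1/2$. This bound must hold for some fixed choice of the bits. □

## 6. Conclusion

For smooth, one-stage controllable problems with the stated bounds, no continuity, descent or global optimality of the low-level algorithm is needed to define a sound high-level problem. Quadratic incentives are not sufficient for this purpose, but polynomials of a degree depending only on $n$, $L$ and the accuracy are. For two stages satisfying (3.8), with $L=L_0$ and small $\varepsilon$, the worst-case number of calls needed for $\varepsilon$-stationarity is $(1/\varepsilon)^{\Theta(n)}$.

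Only calls to the solvers have been counted. No bound is claimed for the work of computing the incentives, or for the cost of the resulting local minimum relative to the global one. The exact exponent in the two-stage case, which lies between $n/2$ and $2n$, also remains to be determined.

## References

BROMBERG, M., CHANG, T.-S., and LUH, P. B., 1989, *Int. J. Control*, **49**, 433.

CHEN, Y., SUN, Y., and YIN, W., 2019, *Math. Program.*, **176**, 39; arXiv:1711.08172.

CRANDALL, M. G., ISHII, H., and LIONS, P.-L., 1992, *Bull. Am. Math. Soc.*, **27**, 1.

DEMIGUEL, V., and MURRAY, W., 2006, *Optim. Engng*, **7**, 99.

FATHI, A., 1997, *C. R. Acad. Sci. Paris, Sér. I*, **324**, 1043.

GAUBERT, S., and GUNAWARDENA, J., 2004, *Trans. Am. Math. Soc.*, **356**, 4931.

HARVEY, F. R., and LAWSON, H. B., 2009, *Commun. Pure Appl. Math.*, **62**, 396.

ISHII, H., 1987, *Duke Math. J.*, **55**, 369.

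LIONS, P.-L., PAPANICOLAOU, G., and VARADHAN, S. R. S., 1987, Homogenization of Hamilton–Jacobi equations. Unpublished manuscript.

LOU, Y., LUO, X., WÄCHTER, A., and WEI, E., 2025, A decomposition framework for nonlinear nonconvex two-stage optimization. Preprint.

NA, S., SHIN, S., ANITESCU, M., and ZAVALA, V. M., 2022, *IEEE Trans. Autom. Control*, **67**, 5996; arXiv:2005.06674.

SUN, K., and SUN, X. A., 2023, *Comput. Optim. Appl.*, **84**, 609; arXiv:1902.07654.

ZHANG, S., and SUN, X. A., 2022, *Math. Program.*, **196**, 935.
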